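# Guaranteed Error Bounds from Probabilistic Solvers of Differential Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic solvers for ordinary differential equations report the spread of a randomly perturbed ensemble as a measure of numerical error. We determine when this spread bounds the true error, at a fixed step size and with no stability assumption. For the Gaussian integrators of Conrad, Girolami, Särkkä, Stuart and Zygalakis, we show that the error, averaged over any invariant measure of the flow, is controlled by the time integral of the spread, with no exponential factor. A single ensemble can be trusted until its spread reaches roughly the square root of the noise level. Beyond that threshold all its members can agree on a wrong answer. We then show that an ensemble driven by Cauchy noise, with an amplitude set by its own spread, encloses the true solution at every mesh point with any prescribed probability, given only local error bounds. It reproduces the enclosure of exact affine arithmetic to any tolerance, using a number of members logarithmic in the dimension and the number of steps. Finite-sample confidence sets for inverse problems follow.

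## 1. Introduction and Motivation

Conrad, Girolami, Särkkä, Stuart and Zygalakis [5] proposed adding small Gaussian perturbations to each step of a classical integrator, so that the resulting probability measure would represent the discretisation error. They proved that the measure contracts to the true solution at the classical rate. Their statistical programme needs a further property: *when the ensemble is tight, it should be close to the truth*. A convergence theorem does not give this. It bounds both the error and the spread by a multiple of $e^{LT}h^q$, for Lipschitz constant $L$, horizon $T$, step $h$ and order $q$, and it does not compare the two.

We make this comparison non-asymptotically, for nonlinear equations that may be unstable or chaotic. There are three results.

1. **On average, the spread of the Gaussian method controls its error.** For every Lipschitz equation and every invariant measure, the root-mean-square error is bounded in terms of the spread and its time integral (Theorem 2.2). For volume-preserving flows and integrators, the mean-square error of any observable is at most $O(1+T)$ times its mean ensemble variance, independently of the dimension (Theorem 2.3).

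2. **A single Gaussian ensemble is reliable until half the digits are lost.** With noise of order $h^q$, the ensemble covers the truth while its spread stays below about $h^{q/2}$ (Theorem 3.2). The exponent is sharp, already for the Euler method (Theorem 3.3).

3. **A modified solver is reliable without any such restriction, and is tight.** Our main result, Theorem 4.1, concerns an ensemble driven by Cauchy noise whose amplitude responds to the ensemble's own spread. For $K$ steps in dimension $d$, about $\log(Kd/\alpha)$ members give an enclosure of the whole trajectory with probability $1-\alpha$.

All three results need bounds on what the integrator does in *one* step. None assumes anything about the long-time behaviour of the equation.

### 1.1. Review of existing work

The convergence theory of [5] was extended by Lie, Stuart and Sullivan [16], and to random time steps in [1]. The coverage estimate in [16] concerns a radius fixed a priori, with a constant exponential in $T$. For Gaussian ODE filters, [12] compares the orders in $h$ of the error and the posterior width. Bernstein–von Mises theorems for Bayesian probabilistic numerics are given in [8]. These results describe the limit of fine discretisation. Comparing average spread with average error is the usual empirical test of an ensemble weather forecast [15].

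Random perturbations have also been used to estimate the linearised global error [4], and Kahan [11] showed by example that randomised estimates of rounding error can mislead. Rigorous enclosures are the subject of validated integration [18]. Its central difficulty is the *wrapping effect*: re-enclosing a set at every step can inflate it exponentially. The usual remedies, such as Lohner's QR method (see [18]) and zonotope methods [14], propagate full $d\times d$ matrices. Affine arithmetic [6] avoids wrapping if it retains all of its $Kd$ error symbols.

The use of Cauchy variables to estimate $\ell^1$ norms is known from the Cauchy deviate method for linearised interval propagation [13] and from sketching [10]. The closest precedent for our algorithm is [20], where Cauchy projections are passed layer by layer through a neural network to estimate activation bounds. We add a proof that such an estimator stays valid and tight when *the same samples* determine all later noise amplitudes. This makes a nonlinear guarantee possible at a cost nearly linear in $K$. The proof uses the time change of stable integrals [19].

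Section 2 treats averaged calibration and Section 3 treats a single Gaussian ensemble. Section 4 constructs and analyses the Cauchy solver. Section 5 draws consequences for inference.

## 2. Calibration of Gaussian Time Integrators on Average

### 2.1. General formulation

Consider $du/dt=f(u)$ with $u(0)=u_0\in\mathbb R^d$ and flow $\Phi_t$. Put $t_k=kh$, $T=Kh$ and $u_k=u(t_k)$. Given a one-step method $\Psi_h$, the integrator of [5] is, on the mesh,

$$U_{k+1}=\Psi_h(U_k)+\varepsilon\sqrt h\,\xi_k,\qquad U_0=u_0. \tag{2.1}$$

Here the $\xi_k$ are independent standard Gaussian vectors and $\varepsilon$ is proportional to $h^p$. We write $P$ for the transition kernel of (2.1), $\|\cdot\|$ for the Euclidean norm, and $C,c$ for positive constants that are absolute unless stated otherwise.

**Assumption 1.** $\|\Psi_h(x)-\Phi_h(x)\|\le\delta h$ for all $x$.

**Assumption 2.** The map $x\mapsto\Psi_h(x)-x$ is Lipschitz with constant $Lh$, where $L>0$.

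A method of order $q$ has $\delta=O(h^q)$, so the choice $p=q$ recommended in [5] keeps $\delta/\varepsilon$ bounded. The Gronwall inequality gives

$$\big(\mathbb E\|U_k-u_k\|^2\big)^{1/2}\le e^{Lt_k}\big(\delta t_k+\varepsilon\sqrt{d\,t_k}\big). \tag{2.2}$$

We use this only for $t_k\le 2/L$.

We also use the discrete Girsanov formula. Suppose each $\theta_k$ is determined by the past and $\sum_k\|\theta_k\|^2\le a$. Under the measure $d\mathbb Q=\exp(-\sum\theta_k\cdot\xi_k-\frac12\sum\|\theta_k\|^2)\,d\mathbb P$, the vectors $\xi_k+\theta_k$ are independent standard Gaussians, and

$$\mathbb E_{\mathbb P}(d\mathbb Q/d\mathbb P)^2\le e^a,\qquad \mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^a. \tag{2.3}$$

The following lemma is a discrete version of the coupling argument of [2].

**Lemma 2.1.** *Let Assumption 2 hold and let $0<t_n\le2/L$. The density of $P^n(y,\cdot)$ with respect to $P^n(z,\cdot)$ has second moment at most $\exp\big(e^4\|y-z\|^2/(\varepsilon^2t_n)\big)$ under $P^n(z,\cdot)$.*

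*Proof.* Let $Z_k$ solve (2.1) from $z$. Put $Y_0=y$ and

$$Y_{k+1}=\Psi_h(Y_k)+\varepsilon\sqrt h\,\xi_k+c_k,\qquad c_k=\frac{\Psi_h(Z_k)-\Psi_h(Y_k)}{n-k}.$$

By induction $\|Z_k-Y_k\|\le(1-k/n)e^{Lt_k}\|y-z\|$. Hence $Y_n=Z_n$ and $\|c_k\|\le e^2\|y-z\|/n$. Take $\theta_k=c_k/(\varepsilon\sqrt h)$. The common endpoint has law $P^n(z,\cdot)$ under $\mathbb P$ and law $P^n(y,\cdot)$ under $\mathbb Q$. Now apply (2.3) and the conditional Jensen inequality. ∎

### 2.2. Spread–error inequality

For an observable $g$, define the spread and the error of the ensemble started at $x$ by

$$s_k(x)^2=\mathbb E_x\|g(U_k)-\mathbb E_xg(U_k)\|^2,\qquad \mathrm{err}_k(x)^2=\mathbb E_x\|g(U_k)-g(\Phi_{t_k}(x))\|^2 .$$

We always have $s_k\le\mathrm{err}_k$, and we want an inequality in the other direction. Put

$$\Lambda=Ld+\sqrt L\,\delta/\varepsilon,\qquad e_*=\delta/L+\varepsilon\sqrt{d/L}.$$

**Theorem 2.2.** *Let Assumptions 1 and 2 hold, let $\Lambda h\le1$, and let $g:\mathbb R^d\to\mathbb R^J$ be $1$-Lipschitz. For every $u_0$ and $K$,*

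$$\mathrm{err}_K(u_0)\le C\Big(s_K(u_0)+\Lambda h\sum_{k=1}^{K-1}s_{K-k}(u_k)+e_*\Big). \tag{2.4}$$

*If $\mu$ is any invariant probability measure of the flow and $S_k=\|s_k\|_{L^2(\mu)}$, then*

$$S_K\le\|\mathrm{err}_K\|_{L^2(\mu)}\le C\Big(S_K+\Lambda h\sum_{k<K}S_k+e_*\Big). \tag{2.5}$$

For $p=q$, the number $\Lambda$ is bounded and $e_*=O(h^q)$, both independently of $T$. The measure $\mu$ may be carried by a limit cycle or a strange attractor. While the spread grows exponentially, its time integral is comparable to its current value, so error and spread then agree up to a constant factor and the term $e_*$. Inequality (2.4) also has a direct reading: if an ensemble is tight but wrong, then some ensemble restarted from the true trajectory must be wide.

*Proof.* Put $n=\lceil1/(Lh)\rceil$ and $b=\lfloor1/(\Lambda h)\rfloor$. Then $1/L\le t_n\le2/L$ and $1/b\le2\Lambda h$. If $K\le n$, the result follows from (2.2), so assume $K>n$.

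Fix $x$ and $1\le i\le b$, and put $y=\Phi_{t_i}(x)$. For any function $G$ and any $j\ge n$, Lemma 2.1 with the Cauchy–Schwarz and Jensen inequalities gives

$$\|P^jG(y)\|^2\exp\big(-e^4L\|y-z\|^2/\varepsilon^2\big)\le P^j\|G\|^2(z).$$

Integrate in $z$ against $P^i(x,\cdot)$. Since $t_i\le1/\Lambda$, (2.2) shows that the mean of $\|y-z\|^2$ is at most $C\varepsilon^2/L$. By Jensen's inequality the mean of the exponential factor is at least $c$. Thus

$$\|P^jG(\Phi_{t_i}(x))\|^2\le C\,P^{i+j}\|G\|^2(x). \tag{2.6}$$

Let $m_k=P^{K-k}g(u_k)$, the mean of the ensemble restarted from the truth at $t_k$. Apply (2.6) with $x=u_k$ and $G=g-m_k$ to obtain

$$\|m_{k+i}-m_k\|\le C\,s_{K-k}(u_k)\qquad(1\le i\le b,\ \ k+i\le K-n).$$

We now telescope along the true solution, as in the classical convergence proof [9]. For $a\in\{1,\dots,b\}$, pass from $0$ to $K-n$ through those points $a,a+b,a+2b,\dots$ that are less than $K-n$. Averaging over $a$ gives

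$$\|m_{K-n}-m_0\|\le Cs_K(u_0)+\frac Cb\sum_{k=1}^{K-1}s_{K-k}(u_k).$$

By (2.2), $\|m_K-m_{K-n}\|\le Ce_*$. Since $m_0=\mathbb Eg(U_K)$ and $m_K=g(u_K)$, this proves (2.4). If $u_0$ has law $\mu$, then so does every $u_k$, and Minkowski's inequality gives (2.5). ∎

### 2.3. Volume-preserving flows

Evaluating (2.5) requires samples from $\mu$. For volume-preserving dynamics these are available, and a stronger inequality holds. In this subsection $f$ and $\Psi_h-\mathrm{id}$ are periodic, and $\|\cdot\|_2$ is the $L^2$ norm for the uniform measure on the torus.

**Theorem 2.3.** *Let Assumptions 1 and 2 hold, and let $\Phi_h$ and $\Psi_h$ preserve volume. Put $\Gamma=2L+\delta^2/\varepsilon^2$ and suppose $\Gamma h\le1$. For every $g\in L^2$ and every $K$,*

$$\|s_K\|_2^2\le\|\mathrm{err}_K\|_2^2\le C(1+\Gamma T)\,\|s_K\|_2^2 .$$

The constant is independent of $d$, and $g$ may be the indicator of an arbitrary event. The factor $T$ is necessary. For $f=0$ and $\Psi_h(x)=x+\delta h$ on the circle, the displacement has mean $\delta T$ and variance $\varepsilon^2T$.

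*Proof.* It suffices to treat scalar $g$. Let $V$ and $W$ be the unitary operators of composition with $\Psi_h$ and $\Phi_h$, and let $N=\exp(\varepsilon^2h\Delta/2)$. Then $P=VN$ and $0\le N\le I$. Since $Lh\le1/2$, the inverse of $\Psi_h$ is Lipschitz with constant $e^{2Lh}$.

Let $0<t_b\le1/\Gamma$. For $G\in L^2$ put $F=P^bG$, $v=P^bG^2-F^2$ and

$$D=\int v=\|G\|_2^2-\|F\|_2^2 .$$

(This identity between variance and dissipation is familiar from scalar transport [7].) We claim that

$$\|W^bG-P^bG\|_2^2\le CD. \tag{2.7}$$

By unitarity,

$$\|W^bG-F\|_2\le\|G-P^{*b}F\|_2+\|P^{*b}F-V^{-b}F\|_2+\|V^{-b}F-W^{-b}F\|_2 .$$

The square of the first term is at most $\|G\|_2^2-2\|F\|_2^2+\|F\|_2^2=D$.

For the other two terms, Lemma 2.1 gives

$$|F(y)-F(z)|^2\le\Big(\exp\big(e^4\|y-z\|^2/(\varepsilon^2t_b)\big)-1\Big)v(z). \tag{2.8}$$

Letting $y\to z$ shows that $\varepsilon^2t_b\|\nabla F\|_2^2\le CD$.

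The preimages of a point under $\Phi_h^b$ and $\Psi_h^b$ are within $C\delta t_b$ of each other, and $\delta^2t_b\le\varepsilon^2$. So (2.8) bounds the square of the third term by $CD$.

For the second term, $I-N^2\ge I-N\ge0$ implies

$$\|N\phi-\psi\|_2^2-\|\phi-\psi\|_2^2\le-\langle\phi,(I-N)\phi\rangle+2\langle(I-N)\phi,\psi\rangle\le\langle\psi,(I-N)\psi\rangle\le\tfrac12\varepsilon^2h\|\nabla\psi\|_2^2 .$$

Take $\phi=V^{-1}P^{*i}F$ and $\psi=V^{-i-1}F$, and sum over $i<b$. The left side telescopes, and $\|\nabla V^{-i-1}F\|_2\le C\|\nabla F\|_2$. The square of the second term is therefore at most $C\varepsilon^2t_b\|\nabla F\|_2^2\le CD$. This proves (2.7).

Choose $0=k_0<\dots<k_r=K$ with $(k_{i+1}-k_i)h\le1/\Gamma$ and $r\le1+2\Gamma T$. Apply (2.7) to each $G=P^{k_i}g$ with $b=k_{i+1}-k_i$. The corresponding numbers $D_i$ sum to $\|s_K\|_2^2$. Telescoping gives

$$\|W^Kg-P^Kg\|_2\le C\sum_i\sqrt{D_i}\le C\sqrt r\,\|s_K\|_2 .$$

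Finally, $\|\mathrm{err}_K\|_2^2=\|s_K\|_2^2+\|W^Kg-P^Kg\|_2^2$. ∎

## 3. Calibration of a Single Gaussian Ensemble

We now fix the initial condition. From here on $f$ may depend on time, so that $\Phi_h$ and $\Psi_h$ may depend on the step. Let $\bar U_k$ be the noise-free numerical solution, and put

$$e_k=u_k-\bar U_k,\qquad A_k=D\Psi_h(\bar U_k),\qquad G_{nk}=A_{n-1}\cdots A_{k+1}\quad(k<n),$$

with $G_{n,n-1}=I$. All of these are deterministic.

### 3.1. Coverage result

We replace Assumption 2 by a bound on curvature.

**Assumption 3.** $\|\Psi_h(x+e)-\Psi_h(x)-D\Psi_h(x)e\|\le Mh\|e\|^2$ for all $x$ and $e$.

Run $m$ members from $u_0$,

$$U^a_{k+1}=\Psi_h(U^a_k)+\varepsilon_k\sqrt h\,\xi_k^a,\qquad a=1,\dots,m,$$

where the common amplitude $\varepsilon_k>0$ may depend on the history of the whole ensemble. Let $R_k=\max_a\|U_k^a-\bar U_k\|$. Call step $k$ *safe* if

$$\varepsilon_k\ge8\sqrt T\,(\delta+MR_k^2). \tag{3.1}$$

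This condition can be checked during the computation.

Feedback through $\varepsilon_k$ makes the members dependent and non-Gaussian. Because the amplitude is common to all members, however, it acts only as a random clock. The next lemma is an elementary case of the time change in [19].

**Lemma 3.1.** *Let $X$ be a Lévy process in $\mathbb R^m$. Let $Y_0=0,Y_1,\dots,Y_n$ be adapted to $(\mathcal F_k)$. Suppose that, given $\mathcal F_k$, the increment $Y_{k+1}-Y_k$ has the law of $X$ at an $\mathcal F_k$-measurable time $\Delta_k\ge0$. Then an extension of the probability space carries a copy of $X$ with $Y_n=X(\sum_{k<n}\Delta_k)$.*

*Proof.* Given all the original variables, draw independent bridges of $X$ with durations $\Delta_k$ and increments $Y_{k+1}-Y_k$. Concatenate them and append an independent copy of $X$. Given $\mathcal F_k$ and the earlier pieces, piece $k$ is a copy of $X$ run for time $\Delta_k$. By backward induction on $k$, the concatenation from piece $k$ onwards is, under the same conditioning, a copy of $X$. Take $k=0$. ∎

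**Theorem 3.2.** *Let Assumptions 1 and 3 hold and let $m\ge3$. With probability at least $1-8K2^{-m}$,*

$$\|u_n-\bar U_n\|\le R_n$$

*for every $n\le K$ such that steps $0,\dots,n-1$ are safe.*

For the method (2.1) with constant $\varepsilon=16\sqrt T\,\delta$, a step is safe exactly when $R_k\le\sqrt{\delta/M}$. This is a condition of Newton–Kantorovich type, read off from the ensemble. Alternatively, choosing $\varepsilon_k$ by equality in (3.1) makes every step safe.

*Proof.* Write $z_k^a=U_k^a-\bar U_k$. Then

$$z^a_{k+1}=A_kz_k^a+N_k^a+\varepsilon_k\sqrt h\,\xi_k^a,\qquad\|N_k^a\|\le MhR_k^2 .$$

Let $\theta_k^a=N_k^a/(\varepsilon_k\sqrt h)$ on safe steps and $\theta_k^a=0$ otherwise. Then $\sum_{k,a}\|\theta_k^a\|^2\le m/64$. Let $\mathbb Q$ be the measure in (2.3).

Let $\mathcal E_n$ be the event that the steps before $n$ are safe, that $\|e_k\|\le R_k$ for $k<n$, and that $\|e_n\|>R_n$. We may assume $e_n\ne0$. Put $v=e_n/\|e_n\|$, a deterministic vector, and

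$$Y^a=\sum_{k<n}\varepsilon_k\sqrt h\;v\cdot G_{nk}(\xi_k^a+\theta_k^a),\qquad S=\sum_{k<n}h\varepsilon_k^2\|G_{nk}^{\mathsf T}v\|^2 .$$

By Lemma 3.1, under $\mathbb Q$ we have $(Y^a)_a=B(S)$ for a Brownian motion $B$ in $\mathbb R^m$.

On $\mathcal E_n$ we have $Y^a=v\cdot z_n^a$, so $\|B(S)\|\le\sqrt m\,\|e_n\|$. Also on $\mathcal E_n$, (3.1) and Cauchy–Schwarz give

$$\|e_n\|=v\cdot e_n\le\sum_{k<n}\|G_{nk}^{\mathsf T}v\|\,h\big(\delta+M\|e_k\|^2\big)\le\sqrt S/8 .$$

By Brownian scaling, $\mathbb Q(\mathcal E_n)$ is at most the probability that $B$ visits the ball of radius $\sqrt m$ at some time $s\ge64$. From a point $x$, that ball is hit with probability at most $(\sqrt m/\|x\|)^{m-2}$. Hence, with $\Gamma(\cdot)$ denoting Euler's function,

$$\mathbb Q(\mathcal E_n)\le\mathbb E\Big(\frac{\sqrt m}{\|B(64)\|}\Big)^{m-2}=8^{2-m}\frac{(m/2)^{m/2-1}}{\Gamma(m/2)}\le8^{2-m}e^{m/2}.$$

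By (2.3), $\mathbb P(\mathcal E_n)\le(e^{m/64}\,\mathbb Q(\mathcal E_n))^{1/2}\le8\cdot2^{-m}$. Sum over $n$. ∎

### 3.2. Sharpness of the threshold

For the Euler method with $p=q=1$, Theorem 3.2 applies to spreads up to order $h^{1/2}$. No smaller exponent will do.

**Theorem 3.3.** *Let $0<\beta<1/2$. There are $d$ and $C,c>0$, depending only on $\beta$, with the following property. For every small $h$ there are a horizon $T\le C\log(1/h)$ and a smooth field $f(t,x)$ on $\mathbb R^d$, bounded by $C$ together with its first derivatives and its second derivatives in $x$, such that the Euler method from $u_0=0$ satisfies*

$$\|u_K-\bar U_K\|\ge\tfrac12,\qquad\mathbb P\Big(\max_{k\le K}\|U_k-\bar U_k\|>h^\beta\Big)\le h^c ,$$

*for every constant noise level $h\le\varepsilon\le h\log(1/h)$.*

Assumptions 1–3 hold here with $\delta=O(h)$ and bounded $L$ and $M$, so the range of $\varepsilon$ includes $16\sqrt T\delta$. With high probability, even $h^{-c/2}$ members all agree to within $2h^\beta$ on an answer whose error is of order one.

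*Proof.* The field detects that it has been perturbed, discards the value of the perturbation, and amplifies the detection.

*Scales.* Choose $\beta<\beta'<\alpha<1/2$. Put $A=h^{\beta'-1}$, $a_0=h^\alpha$ and $a_j=Aa_{j-1}^2/2$. Then $Aa_j/2=(Aa_0/2)^{2^j}$, and $Aa_0$ is a negative power of $h$. So the $a_j$ increase, and the first index $J$ with $a_J\ge1/2$ is bounded in terms of $\beta',\alpha$. Put $B_j=A$ for $j<J$, and $B_J=a_{J-1}^{-2}\le A$.

*The field.* Divide time into stages $j=0,\dots,J$. Each consists of a unit interval $I_j$ followed by an interval $I_j'$ of length $\log B_j+O(1)$. Choose the following smooth functions, with derivatives bounded independently of $h$:

- $\lambda_j$, with values in $[0,1]$, supported in $I_j'$, with $\int\lambda_j=\log B_j$;
- $\chi_j\ge0$, supported in $I_j$, with $\int\chi_j=1$;
- $\psi$ on $[0,\infty)$, supported in $I_0=[0,1]$, with $\int\psi=0$ and $\psi(0)=2$;
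- $\phi$, with $\phi(0)=0$ and $\phi(x)=1$ for $|x|\ge1$;
- $\vartheta$, bounded, with $\vartheta(x)=x$ for $|x|\le3$.

Define

$$\dot x_0=\psi(t)+\lambda_0(t)\vartheta(x_0),\qquad\dot x_j=\chi_j(t)\,a_{j-1}^2\,\phi(x_{j-1}/a_{j-1})+\lambda_j(t)\vartheta(x_j)\quad(1\le j\le J).$$

The prefactor $a_{j-1}^2$ keeps the second derivatives bounded. Idle coordinates can be added so that $d$ does not depend on $h$. The exact solution is zero for all $t\ge1$.

*The numerical solution.* First replace $\phi$ by $1$ and $\vartheta$ by the identity. The randomised Euler solution of this linear system is $\bar x+\zeta$, where $\bar x$ is noise-free and $\zeta$ is centred Gaussian. Since $h\sum_k\psi(t_k)=h+O(h^2)$, the coordinates after their respective stages satisfy

$$\bar x_0\sim h^{\beta'},\qquad\bar x_j\sim2a_j\quad(1\le j<J),\qquad\bar x_J\sim1 .$$

Each coordinate of $\zeta$ has standard deviation at most $2A\varepsilon\sqrt T$. Outside an event of probability $h$, we therefore have $\|\zeta\|\le h^{\beta'}\log^3(1/h)$ at all steps, and $\zeta_0$ moves by at most $h\log^3(1/h)$ during $I_1$.

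At the start of $I_1$ the standard deviation of $\zeta_0$ is at least $ch^{\beta'}$. So $|\bar x_0+\zeta_0|\ge2a_0$ there, outside an event of probability $Ch^{\alpha-\beta'}$. Moreover $a_1=\frac12h^{\beta'+2\alpha-1}\gg h^{\beta'}\log^3(1/h)$, which is where $\alpha<1/2$ is needed.

Outside the two exceptional events, $|\bar x_{j-1}+\zeta_{j-1}|\ge a_{j-1}$ throughout $I_j$ for every $j\ge1$, and $|\bar x_j+\zeta_j|\le3$ throughout $I_j'$ for every $j$. Thus $\bar x+\zeta$ solves the original scheme. The same holds with $\zeta=0$, so $\bar U=\bar x$. Both conclusions follow. ∎

## 4. A Probabilistic Solver with Guaranteed and Tight Coverage

Adapting the amplitude repairs the failure in Theorem 3.3, but the isotropic Gaussian ensemble is still not tight. Consider two decoupled coordinates with $A_k=1$ and $A_k=1-h$. For large $T$ their worst-case errors are $\delta T$ and about $\delta$, while their spreads are of order $\varepsilon\sqrt T$ and $\varepsilon$. Any noise level that covers the first overstates the second by a factor of order $\sqrt T$. The reason is that local errors add in $\ell^1$, whereas Gaussian scales add in $\ell^2$. Cauchy scales add in $\ell^1$.

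### 4.1. General formulation

In this section $|\cdot|$, inequalities and medians are taken componentwise, and $\odot$ is the componentwise product. We need only the following assumption.

**Assumption 4.** There are continuous nondecreasing maps $w_k:[0,\infty)^d\to(0,\infty)^d$ such that

$$|\Phi_h(\bar U_k+e)-\bar U_{k+1}-A_ke|\le w_k(|e|)\qquad\text{for all }e.$$

Under Assumptions 1 and 3, each component of $w_k(r)$ can be taken as $h(\delta+M\|r\|^2)$. Sharper local bounds of this kind are the usual input to validated integration [18].

For $\gamma\ge1$ define

$$\rho_0^\gamma=0,\qquad\rho_n^\gamma=\gamma\sum_{k<n}|G_{nk}|\,w_k(\rho_k^\gamma). \tag{4.1}$$

By induction $|e_n|\le\rho_n^1$. This is the enclosure given by affine arithmetic when no error symbol is discarded. It has no wrapping effect, since absolute values are taken only after the matrices have been multiplied. Evaluating it directly takes of order $K^2d$ products with the matrices $A_k$.

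Our solver uses $mK$ such products, each a directional derivative of $\Psi_h$. Fix $\eta\in(0,1]$ and an odd number $m$. Let the $\xi_k^a$ be independent vectors of independent standard Cauchy variables. Starting from $Z_0^a=0$, compute

$$r_k=(1+\eta)\operatorname*{median}_{1\le a\le m}|Z_k^a|,\qquad Z_{k+1}^a=A_kZ_k^a+w_k(r_k)\odot\xi_k^a. \tag{4.2}$$

The ensemble consists of the paths $\bar U+Z^a$. The members are propagated linearly, and the nonlinearity enters through the common amplitude $w_k(r_k)$.

### 4.2. Coverage result

**Theorem 4.1.** *Let Assumption 4 hold. With probability at least $1-CKd\,\eta^{-2}e^{-c\eta^2m}$,*

$$|u_n-\bar U_n|\le\rho_n^1\le r_n\le\rho_n^{(1+\eta)^2}\qquad\text{for all }n\le K. \tag{4.3}$$

*For any fixed linear functional $\ell$ of the path, the inequality*

$$|\ell(u-\bar U)|\le(1+\eta)\operatorname*{median}_a|\ell(Z^a)|$$

*holds with the same probability bound.*

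Thus $m=O\big(\eta^{-2}\log(Kd/(\alpha\eta))\big)$ members give coverage $1-\alpha$, with no restriction on $h$, $T$ or the matrices $A_k$. The sampling error does not compound from step to step: its entire effect is at most that of multiplying the local bounds $w_k$ once by $(1+\eta)^2$.

The proof requires control of a sample median at a time chosen by the samples themselves.

**Lemma 4.2.** *Let $X^1,\dots,X^m$ be independent standard Cauchy processes, and put $Q(s)=\operatorname{median}_a|X^a(s)|$. Then*

$$\mathbb P\Big(\sup_{s\le1}Q(s)>1+\eta\Big)+\mathbb P\Big(\inf_{s\ge1}Q(s)<\frac1{1+\eta}\Big)\le C\eta^{-2}e^{-c\eta^2m}.$$

*Proof.* We may assume $m\ge8$. Divide $[0,\infty)$ into intervals of length $\kappa$, where $1/\kappa$ is an integer and $\kappa$ is comparable to a small multiple of $\eta^2$. For one process $X$ and one interval $[s,s+\kappa]$, let $Y=\sup_{t\le\kappa}|X(s+t)-X(s)|$. This is independent of $X(s)$, and Lévy's inequality gives $\mathbb P(Y>y)\le2\kappa/y$. Recall that $\mathbb P(|X(s)|\le x)=(2/\pi)\arctan(x/s)$.

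Call $X$ *bad* on an interval in $[0,1]$ if $|X|$ exceeds $1+\eta$ somewhere on it. Call it bad on an interval in $[1,\infty)$ if $|X|$ falls below $1/(1+\eta)$ somewhere on it. Unless $Y>\eta/4$, the first case requires $|X(s)|>1+\eta/4$ and the second requires $|X(s)|<1-\eta/4$. In both cases the probability $p_s$ of being bad satisfies

$$p_s\le\tfrac12-c\eta+8\kappa/\eta\le\tfrac12-c\eta/2 .$$

Either event in the lemma requires at least half the processes to be bad on a common interval. By Hoeffding's inequality this has probability at most $e^{-c\eta^2m}$ for each interval. We use this bound for the $O(\eta^{-2})$ intervals with $s\le s_1$, where $s_1$ is a large absolute constant.

For $s>s_1$,

$$p_s\le\mathbb P(|X(s)|\le1+Y)\le s^{-1/2}\,\mathbb E(1+Y)^{1/2}\le Cs^{-1/2}.$$

The probability that half the processes are bad is then at most $(4p_s)^{m/2}\le2^{-m}(s_1/s)^{m/4}$. These terms sum to at most $C\eta^{-2}2^{-m}$. ∎

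*Proof of Theorem 4.1.* Put $\gamma=(1+\eta)^2$. Fix $1\le n\le K$ and a coordinate $i$. By (4.2),

$$Z^a_{n,i}=\sum_{k<n}\sum_j(G_{nk})_{ij}\,w_k(r_k)_j\,\xi^a_{k,j}.$$

The coefficients in the $k$th term are determined by the past and do not depend on $a$. Given the past, that term is therefore a vector of $m$ independent Cauchy variables with common scale $(|G_{nk}|w_k(r_k))_i$. Lemma 3.1 provides independent standard Cauchy processes $X^a$ such that

$$Z^a_{n,i}=X^a(S),\qquad S=\sum_{k<n}\big(|G_{nk}|\,w_k(r_k)\big)_i .$$

In particular $r_{n,i}=(1+\eta)Q(S)$.

Suppose that $\rho_k^1\le r_k\le\rho_k^\gamma$ for all $k<n$. By the monotonicity of $w_k$, the random time $S$ then lies between the positive *deterministic* numbers $S_-=\rho^1_{n,i}$ and $S_+=\rho^\gamma_{n,i}/\gamma$. By Lemma 4.2 and scaling, outside an event of probability $C\eta^{-2}e^{-c\eta^2m}$ we have

$$\inf_{s\ge S_-}Q(s)\ge\frac{S_-}{1+\eta},\qquad\sup_{s\le S_+}Q(s)\le(1+\eta)S_+ .$$

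These inequalities give $\rho^1_{n,i}\le r_{n,i}\le\rho^\gamma_{n,i}$. So the probability that (4.3) first fails at step $n$, in coordinate $i$, is at most $C\eta^{-2}e^{-c\eta^2m}$. Summing over $n$ and $i$ proves (4.3).

For the last claim, there are deterministic vectors $v_k$ such that $\ell(z)=\sum_kv_k\cdot(z_{k+1}-A_kz_k)$ for every path with $z_0=0$. Hence

$$|\ell(e)|\le S_-:=\sum_k|v_k|\cdot w_k(\rho^1_k).$$

As before, $\ell(Z^a)=X^a(S)$ with $S=\sum_k|v_k|\cdot w_k(r_k)$, and $S\ge S_-$ when (4.3) holds. Apply Lemma 4.2 once more. ∎

### 4.3. Optimality

Call a sequence $z$ *$\gamma$-admissible* if $z_0=0$ and $|z_{k+1}-A_kz_k|\le\gamma w_k(|z_k|)$ for all $k<K$. Let $E_n^\gamma$ be the componentwise supremum of $|z_n|$ over such sequences. Assumption 4 tells us that the true error is $1$-admissible, and $E^1_n$ is the smallest radius justified by that information. Put $\rho_n^{\rm lin}=\sum_{k<n}|G_{nk}|w_k(0)$.

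**Proposition 4.3.** *Suppose that (4.3) holds.*

*(i) In all cases, $E^1_n\le r_n\le E_n^{4Kd}$.*

*(ii) If $\sum_{k<n}|G_{nk}|\,w_k(8\rho_k^{\rm lin})\le(1+\eta)\rho_n^{\rm lin}$ for all $n\le K$, then $r_n\le(1+\eta)^3E^1_n$.*

So the reported radius is optimal to within $(1+\eta)^3$ while the nonlinear terms are subdominant. In every regime it is no larger than the exact worst case for local bounds inflated by a polynomial factor.

*Proof.* Put $\gamma=(1+\eta)^2\le4$. Induction gives $E^1\le\rho^1\le r$.

For the upper bound in (i) we use Ball's plank theorem [3]: given $N$ functionals of norm one on a finite-dimensional normed space, some point of the unit ball makes each of them at least $1/N$ in absolute value. Give defect sequences $(b_k)_{k<K}$ the norm

$$\max_{k,j}\frac{|b_{k,j}|}{\gamma\,w_k(\rho_k^\gamma)_j},$$

and put $z_n=\sum_{k<n}G_{nk}b_k$. By (4.1), the $Kd$ functionals $z_{n,i}/\rho^\gamma_{n,i}$ have norm one. Multiplying Ball's point by $Kd$ gives $|z_n|\ge\rho_n^\gamma$ for all $n$, with

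$$|b_k|\le Kd\gamma\,w_k(\rho_k^\gamma)\le Kd\gamma\,w_k(|z_k|).$$

Thus $z$ is $4Kd$-admissible, and (i) follows.

For (ii), induction in (4.1) gives $\rho_n^\gamma\le(1+\eta)^3\rho_n^{\rm lin}\le8\rho_n^{\rm lin}$. Choosing the defects $\pm w_k(0)_j$, with the signs of $(G_{nk})_{ij}$, shows that $\rho^{\rm lin}_{n,i}\le E^1_{n,i}$. ∎

**Example 4.4.** Let each component of $w_k(r)$ be $h(\delta+M\|r\|_\infty^2)$. The condition in (ii) holds whenever $64M\|\rho_k^{\rm lin}\|_\infty^2\le\eta\delta$ for all $k$. For a fixed Lipschitz problem and horizon this is true for small $h$, so $r_n=O(h^q)$ and the order of the method is preserved.

The condition can hold for much longer. Suppose every row sum of $|G_{nk}|$ is within a factor $B$ of $e^{\lambda(t_n-t_{k+1})}$, with $\lambda>0$. Then $\rho_n^{\rm lin}$ is within a factor $B$ of $y_n=\delta h\sum_{j<n}e^{\lambda t_j}$. Since $y_k\le e^{-\lambda(t_n-t_k)}y_n$, the nonlinear part of the sum in (ii) is at most $64MB^3y_n^2/\lambda$. The condition therefore holds until $y_n$ reaches $\eta\lambda/(64MB^4)$, a level independent of $h$.

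Randomness is essential to the logarithmic dependence on dimension, as a standard adversary argument shows.

**Proposition 4.5.** *Let $A_k=I+hH$ with $\|H\|_\infty\le L$, and let every component of $w_k$ equal $\delta h$. Consider a deterministic algorithm that accesses $H$ only through products $Hz$ and always returns a radius of at least $E^1_K$. If it uses fewer than $d$ products when $H=0$, then it returns at least $\delta((1+Lh)^K-1)/L$ in every coordinate, although $E_K^1=\delta T$.*

*Proof.* Choose $v$ orthogonal to all the queries, with $\|v\|_1=1$. Choose $y\in\{\pm1\}^d$ with $v\cdot y=1$. The matrix $H'=Lyv^{\mathsf T}$ gives the same answers as $H=0$ and has $\|H'\|_\infty=L$. Since $H'y=Ly$, the constant defect $\delta hy$ produces the stated error. ∎

## 5. Statistical Inference

Let $\theta$ collect the unknown parameters and initial conditions. Suppose we observe $y=\mathcal G(u^\theta)+\tau\zeta$, where $\mathcal G$ lists $J$ scalar observations at mesh times and $\zeta$ is an independent standard Gaussian vector.

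Suppose first that the observations are coordinates of the state. Let $\mathcal B(\theta)\subset\mathbb R^J$ be the box centred at $\mathcal G(\bar U^\theta)$ with the radii given by (4.2). Let $\chi$ be the $(1-\alpha)$-quantile of $\|\zeta\|$.

**Corollary 5.1.** *Let Assumption 4 hold at the true parameter, and choose $m$ so that (4.3) fails with probability at most $\alpha$. Then the set $\{\theta:\operatorname{dist}(y,\mathcal B(\theta))\le\tau\chi\}$ contains the true parameter with probability at least $1-2\alpha$, for every $h$, $T$ and $\tau$.*

*Proof.* At the true parameter, $\mathcal G(u^\theta)\in\mathcal B(\theta)$ and $\|\zeta\|\le\chi$ each fail with probability at most $\alpha$. ∎

We can also assess the posterior of [5], in which the likelihood is averaged over the noise in (2.1).

**Corollary 5.2.** *Suppose the hypotheses of Theorem 2.3 hold uniformly in the parameters, and that under the prior $u_0$ is uniform given the parameters. Let $\Sigma^2$ be the prior mean of the total ensemble variance of $\mathcal G(U)$. For data drawn from the exact Bayesian model, the expected total variation distance between the posterior of [5] and the exact posterior is at most $C\sqrt{1+\Gamma T}\;\Sigma/\tau$.*

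*Proof.* As in [17], we reduce to the error in the forward map. The two joint laws of $(\theta,y)$ differ in total variation by at most $\mathbb E\|\mathcal G(U)-\mathcal G(u)\|/(\sqrt{2\pi}\,\tau)$. The expected distance between their conditional laws given $y$ is at most twice this. Apply Theorem 2.3 to each observation. ∎

## 6. Conclusions

The spread of the Gaussian integrators of [5] controls their error on average, over arbitrarily long times. For an individual trajectory it does so up to a square-root threshold, and in general no further. Letting the noise respond to the spread removes the threshold. Taking that noise to be Cauchy gives rigorous enclosures without wrapping, at a logarithmic multiple of the cost of one linearised solve.

The results assume exact arithmetic and rely on valid local error bounds. The constants have not been optimised, and we have not tested the solver numerically. We do not know how far the factor $Kd$ in Proposition 4.3(i) can be reduced. The randomised finite element method of [5] is not treated here.
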